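\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Order-Free Trace Estimation with Few Random Bits\\
via Recursive Isometric Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trace estimation for an implicit positive semidefinite matrix
$A\in\C^{d^p\times d^p}$ when the query vectors must be tensor networks.
Khan, Pratap and Sharma~\cite{KPS} showed that Recursive TensorSketch of width
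$m\gtrsim p$ has relative variance $O(p/m)$ and uses $O(p(d+m)\log m)$ random
bits. The known guarantees for tensor train queries also require a width that
is linear in the order $p$. We show that both costs are governed by other
parameters. Let $\Lambda=\ln\bigl(d^p\|A\|_F^2/(\tr A)^2\bigr)$, which is at most
the logarithm of the condition number, and let $r$ be the bond dimension of $A$
as a matrix product operator. A recursive sketch made of random isometries, on
any tree, has relative variance $e^{O(\Lambda/m)}-1$. Its relative error exceeds
$\eps$ with probability at most $2\exp(-c\eps^2m/(1+\Lambda))$. Neither bound
involves $p$ or $d$. For $d$ a power of two, we then obtain an
$(\eps,\delta)$-approximation of nearly the same width from
$O(\log^4(p/\delta)\log(rdm))$ random bits. Lower bounds show that width
$\Lambda$ and seed length $\log r$ are necessary for tensor train sketches, up to
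logarithmic factors. The main tool is a hypercontractive inequality for
networks of random isometries that does not depend on the size of the network.
\end{abstract}

\section{Introduction}

Let $A$ be a positive semidefinite (PSD) matrix of dimension $n=d^p$ that is
available only through matrix--vector products. The estimator of Girard and
Hutchinson~\cite{Girard,Hutchinson} averages $z^*Az$ over random vectors $z$
with independent entries. When $p$ is large, such a vector cannot even be
stored. Kronecker products of $p$ short vectors can be stored, but Meyer and
Avron~\cite{MA} showed that their variance can be exponential in $p$.

Khan, Pratap and Sharma~\cite{KPS} proposed the estimator $\tr(\Pi A\Pi^*)$,
where $\Pi$ is the Recursive TensorSketch of Ahle et al.~\cite{Ahle}. This
sketch merges the $p$ tensor factors along a tree and compresses to dimension
$m$ at every node. We call $m$ the \emph{width}; it bounds the bond dimension of
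the query vectors. They obtain relative error $\eps$ with probability
$1-\delta$ from width $m=O(p/(\eps^2\delta))$ and $O(p(d+m)\log m)$ random bits.
They leave open whether higher moments can improve the dependence on $\delta$.

Both costs are at least linear in $p$, and for the same reason. Each of the
$\Theta(p)$ nodes is charged $1/m$ in variance and is given its own random
bits. For the worst matrices these costs are essentially unavoidable. This
does not say which matrices force them, or what to do about the others.

\medskip
\noindent\textit{\textbf{Problem Statement:} Determine which properties of $A$
control the width and the number of random bits needed by a tensor-structured
trace estimator, and construct an estimator that pays only for those.}
\medskip

The answer involves two parameters. The \emph{entropy deficit} of a nonzero PSD
matrix is
\[
 \Lambda(A)=\ln\frac{n\,\|A\|_F^2}{(\tr A)^2}\in[0,\;p\ln d].
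\]
It is the gap between $\ln n$ and the R\'enyi entropy of order two of
$A/\tr A$. The \emph{operator rank} $r(A)$ is the least $r$ such that, for every
$i<p$, the matrix $A$ is a sum of $r$ products $L\otimes R$ with $L$ acting on
the first $i$ factors. This is the bond dimension of $A$ as a matrix product
operator, and $r(A)\le d^p$ always holds. Our sketches are oblivious. Upper
bounds on these parameters are used only to set the width and the seed length.

\medskip
\noindent\textbf{Our Contribution:}
\begin{itemize}
\item We replace the hashing maps in the recursion by random isometries. On
every tree, the resulting estimator is unbiased and satisfies
\[
 \Var T(A)\le\bigl(e^{C\Lambda/m}-1\bigr)(\tr A)^2,\qquad
 \Pr\bigl[|T(A)-\tr A|\ge\eps\tr A\bigr]\le2e^{-c\eps^2m/(1+\Lambda)},
\]
where $\Lambda=\Lambda(A)$ (Theorem~\ref{thm:psd}). Thus $\Lambda$ takes the
place of $p$, and $\log(1/\delta)$ takes the place of $1/\delta$. Both bounds
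follow from inequalities that hold for all Hermitian matrices
(Theorem~\ref{thm:main}).

\item We deduce a L\'evy lemma for random matrix product states. The value of
every bounded observable, local or not, concentrates at rate $e^{-c\eps^2m}$,
however long the chain is (Corollary~\ref{cor:single}).

\item We generate a sketch of nearly the same width from
$O(\log^4(p/\delta)\log(rdm))$ random bits (Theorem~\ref{thm:seed}). The width
does not depend on $r$. When $r$, $d$, $1/\eps$ and $1/\delta$ are polynomial in
$p$, the seed length is polylogarithmic in $p$ for every value of $\Lambda$.
This is an exponential improvement on~\cite{KPS}.

\item We show that the dependence of the width on $\Lambda$, and of the seed
length on $\log r$, is optimal up to logarithmic factors among tensor train
sketches (Theorem~\ref{thm:lower}).
\end{itemize}

The idea is that a random isometry can perturb the trace only by bringing the
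matrix closer to a multiple of the identity. We measure this progress by a
Schatten norm with exponent slightly above one. The variance added by a node is
at most a small multiple of the expected drop in this norm, so the variances
telescope and the number of nodes disappears. The same argument bounds high
moments of every segment of the sketch. These moment bounds allow us to reuse
random bits, although the segments have no useful worst-case bound.

The deficit is small in several standard problems. For a positive definite
matrix or its inverse, it is at most the logarithm of the condition number. For
a spectral projector onto a fraction $f$ of the eigenvalues, it equals
$\ln(1/f)$. For $e^{-\beta H}$ with $H$ a nearest-neighbour chain, it is at most
$4\beta^2p$ (Remark~\ref{rem:examples}). For matrices of very low rank it is close
to $p\ln d$. In that case we save random bits, but we do not improve the known
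width.

\section{Related Work}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Estimator}&\textbf{Queries $M$}&\textbf{Width $m$}&\textbf{Randomness}\\
\hline
Hutchinson~\cite{Hutchinson,RA}&$\eps^{-2}\log\frac1\delta$&$d^{p/2}$&$Md^p$ bits\\
\hline
Kronecker--Hutchinson~\cite{MA}$^\dagger$&$2^p\eps^{-2}\log\frac1\delta$&$1$&$Mpd$ bits\\
\hline
Recursive TensorSketch~\cite{KPS}&$m$&$p/(\eps^2\delta)$&$p(d+m)\log m$ bits\\
\hline
Gaussian tensor train~\cite{CEMT}$^\dagger$&$\eps^{-2}\log\frac1\delta$&$p$&Gaussian cores\\
\hline
Corollary~\ref{cor:single}$^\dagger$&$\eps^{-2}\log\frac1\delta$&$1+\Lambda$&Haar isometries\\
\hline
Theorem~\ref{thm:psd}&$m$&$(1+\Lambda)\eps^{-2}\log\frac1\delta$&Haar isometries\\
\hline
Theorem~\ref{thm:seed}&$m$&$(1+\Lambda)(\eps^{-2}\log\frac1\delta+\log p)$&$\log^4(p/\delta)\log(rdm)$ bits\\
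\hline
\end{tabular}}
\caption{Sufficient resources, up to constant factors, for an
$(\eps,\delta)$-approximation of the trace of a PSD matrix with entropy deficit
$\Lambda$ and operator rank $r$. Rows marked $\dagger$ use a median of means.}
\end{table}

Tensor train random projections were introduced by Rakhshan and
Rabusseau~\cite{RR}. Cama\~no, Epperly, Meyer and Tropp~\cite{CEMT} proved that a
complex Gaussian tensor train of bond dimension $m$ has
\[
 \Var(z^*Az)\le\|A\|_F^2+2\bigl[(1+1/m)^{p-1}-1\bigr](\tr A)^2
\]
for PSD $A$, and that this is tight in the worst case. Related analyses appear
in~\cite{BKO,CDF}. These guarantees ask for bond dimension linear in $p$. With
Gaussian cores, some dependence on $p$ is present for every matrix. The squared
norm of each interior core is independent of its direction and has relative
variance $1/(dm^2)$. Hence $\E(z^*Az)^2\ge(1+1/(dm^2))^{p-2}(\tr A)^2$, even for
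$A=I$. For Kronecker queries, Meyer, Swartworth and Woodruff~\cite{MSW} proved
exponential lower bounds under a conditioning assumption.

The distribution that we analyse is not new. Matrix product states built from
Haar unitaries are a standard model in physics. Garnerone, de Oliveira and
Zanardi~\cite{GOZ} proved concentration of expectation values when the bond
dimension grows faster than $p^2$. Later work treats local observables and
moments of overlaps~\cite{CGP,HBRE,LDT}. We know of no earlier exponential tail
bound that holds for arbitrary observables uniformly in $p$.

We use the uniform convexity inequality of Ball, Carlen and Lieb~\cite{BCL}.
Ben-Aroya, Regev and de Wolf~\cite{BRW} used it to prove hypercontractivity for
matrix-valued functions on the cube. Huang, Niles-Weed, Tropp and
Ward~\cite{HNTW} used the dual inequality to study products of random matrices.

Derandomizing a sketch with a generator for small space goes back to
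Indyk~\cite{Indyk}. Applied directly here, that method needs at least as many
bits as the state of the computation, which consists of $rm^2$ numbers. Forbes
and Shpilka~\cite{FS} reuse randomness recursively to test whether a tensor
train is zero. Song, Woodruff, Yu and Zhang~\cite{SWYZ} reuse sketches within the
recursion for polynomial kernels, at a width quadratic in $p$. Our generator is
that of Impagliazzo, Nisan and Wigderson~\cite{INW}. What we add is an analysis
for matrix products that are bounded only in moments.

\section{Background}

\textbf{Notation.} For an $N\times N$ matrix $X$, let $\tau(X)=\tr(X)/N$ and
\[
 \|X\|_q=\bigl(\tau(|X|^q)\bigr)^{1/q}.
\]
These Schatten norms are always \emph{normalized}, so
$|\tau(X)|\le\|X\|_1\le\|X\|_q\le\|X\|_2\le\sqrt N\|X\|_1$ for $1\le q\le2$. The
Frobenius norm $\|X\|_F$ and the operator norm $\|X\|_{\op}$ are the usual ones.
A $D\times m$ \emph{Haar isometry} consists of the first $m$ columns of a Haar
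unitary. A product of independent Haar isometries is again a Haar isometry. A
vector in $(\C^d)^{\otimes p}$ has \emph{tensor train rank} at most $\chi$ if, for
each $i<p$, its reshaping into a $d^i\times d^{p-i}$ matrix has rank at most
$\chi$. An \emph{$(\eps,\delta)$-approximation} has relative error at most $\eps$
with probability at least $1-\delta$. Throughout, $d,p\ge2$, $0<\eps\le1$ and
$0<\delta\le1/2$. The letters $c,C$ denote positive absolute constants.

We use the following four results.

\begin{theorem}[Uniform Convexity~\cite{BCL}]\label{thm:bcl}
For $1<q\le2$ and square matrices $Y,E$ of the same size,
\[
 \Bigl(\tfrac12\|Y+E\|_q^q+\tfrac12\|Y-E\|_q^q\Bigr)^{2/q}
 \ge\|Y\|_q^2+(q-1)\|E\|_q^2 .
\]
\end{theorem}

The next statement follows from the logarithmic Sobolev inequality
in~\cite{MM} by Herbst's argument.

\begin{theorem}[Concentration on the Unitary Group~\cite{MM}]\label{thm:haar}
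There is an absolute constant $C_0$ with the following property. If $U$ is a
$D\times D$ Haar unitary and the real function $F$ is $L$-Lipschitz for the
Frobenius distance, then $\E e^{F(U)-\E F(U)}\le e^{C_0L^2/D}$.
\end{theorem}

\begin{theorem}[Explicit Unitary Designs~\cite{OSP}]\label{thm:design}
Let $D\ge16$ be a power of two, let $k\ge1$ and let $0<\gamma<1$. A random
$D\times D$ unitary $\widetilde U$ can be computed from $O(k\log D+\log(1/\gamma))$
random bits, in time $\operatorname{poly}(D,k,\log(1/\gamma))$, such that for a
Haar unitary $U$,
\[
 \bigl\|\E\,(\widetilde U\otimes\overline{\widetilde U})^{\otimes k}
 -\E\,(U\otimes\overline U)^{\otimes k}\bigr\|_{\op}\le\gamma .
\]
\end{theorem}

The same bound then holds with any $s\le k$ in place of $k$, because
$U\otimes\overline U$ contains the trivial representation.

\begin{theorem}[Small-Bias Strings~\cite{NN}]\label{thm:bias}
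A random $y\in\{0,1\}^w$ with $|\E(-1)^{\xi\cdot y}|\le\lambda$ for all $\xi\ne0$
can be computed in polynomial time from $O(\log(w/\lambda))$ random bits.
\end{theorem}

\subsection{Recursive Isometric Sketches}

\begin{definition}[Recursive Isometric Sketch]\label{def:sketch}
Write $\C^n$ as a tensor product of spaces called \emph{registers}. A
\emph{schedule of width $m$} is a fixed sequence of steps. Each step selects
some of the current registers, of total dimension $D\ge2m$, and replaces them by
one register of dimension $m$. To each step we attach an independent
$D\times m$ Haar isometry $V$. Let $W$ be the product, in the order of the
steps, of the matrices $V\otimes I$, where $I$ acts on the unselected registers.
Then $W$ is an $n\times n'$ isometry, where $n'$ is the total dimension at the
end. The sketch is
\[
 \Pi=\sqrt{n/n'}\;W^* .
\]
\end{definition}

We start from $p$ registers of dimension $d$ and assume $n\ge2m$, since
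otherwise $2m$ queries give the trace exactly. Every tree on the $p$ factors
defines a schedule. One moves from the leaves to the root, and merges the
registers below a node whenever their total dimension is at least $2m$. Then
$m\le n'<2m$, and all bond dimensions are less than $2m$. The balanced binary
tree gives the layout of Recursive TensorSketch.

The \emph{sequential schedule} first merges the shortest initial block of
factors whose dimension is at least $2m$. It then absorbs one factor per step.
In this case $\Pi$ has $m$ rows, each of tensor train rank less than $2m$. A real
matrix can be applied to a complex query by two real queries of at most twice
the bond dimension.

\section{Trace Estimator using Recursive Isometric Sketches}

Definition~\ref{def:estimator} gives the estimator. Lemma~\ref{lem:layer} compares
the fluctuation caused by one layer with the drop in Schatten norm at that
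layer. Theorem~\ref{thm:main} composes the layers, and Theorem~\ref{thm:psd}
specializes the result to PSD matrices. For $1<q\le2$ we write
\begin{equation}\label{eq:kappa}
 \kappa=c_0(q-1)m,\qquad c_0=\frac1{512\,C_0}.
\end{equation}

\begin{definition}[Trace Estimator]\label{def:estimator}
For a Hermitian $n\times n$ matrix $A$, let
\[
 T(A)=\tr(\Pi A\Pi^*)=n\,\tau(W^*AW).
\]
It is computed from $n'$ nonadaptive matrix--vector queries.
\end{definition}

\begin{lemma}[Guarantee for a Single Layer]\label{lem:layer}
Let $D\ge2m$ and $D/4\le D'\le D/2$. Let $X$ be a Hermitian matrix on
$\C^D\otimes\C^N$, let $V$ be a $D\times D'$ Haar isometry, and put
$X'=(V\otimes I)^*X(V\otimes I)$. Then $\E\,\tau(X')=\tau(X)$. Moreover, if
$\alpha>0$ and $\theta\in\R$ satisfy $\|X\|_q(\alpha+|\theta|)^2\le\kappa\alpha$,
then
\[
 \E\exp\Bigl(\alpha\bigl(\|X'\|_q-\|X\|_q\bigr)
 +\theta\bigl(\tau(X')-\tau(X)\bigr)\Bigr)\le1 .
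\]
\end{lemma}

\begin{proof}
The first claim follows from $\E VV^*=(D'/D)I$. For the second, assume $X\ne0$
and set
\[
 \overline X=I_D\otimes(\tau\otimes\mathrm{id})(X),\qquad
 X^\circ=X-\overline X,\qquad a=\|X\|_q,\qquad b=\|X^\circ\|_q .
\]
We bound both the expected drop and the fluctuation in terms of $b$.

\smallskip\noindent\textbf{Expected drop.}
Let $P=VV^*\otimes I$ and $Z=2P-I$, and consider the pinched matrix
\[
 Y=\tfrac12(X+ZXZ)=PXP+(I-P)X(I-P).
\]
Since $Z$ is unitary, Theorem~\ref{thm:bcl} with $E=X-Y$ gives
\begin{equation}\label{eq:pinch}
 \|Y\|_q^2\le a^2-(q-1)\|X-Y\|_q^2 .
\end{equation}
On $D\times D$ matrices, the average of the pinching map fixes the identity and
commutes with unitary conjugation. By Schur's lemma it multiplies traceless
matrices by a scalar $\rho$. Its trace as a linear map is
$1+\rho(D^2-1)=D'^2+(D-D')^2$. Therefore
\[
 X-\E Y=(1-\rho)X^\circ,\qquad 1-\rho=\frac{2D'(D-D')}{D^2-1}\ge\frac38 .
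\]
By Jensen's inequality $\E\|X-Y\|_q^2\ge b^2/8$, and so \eqref{eq:pinch} gives
$\E\|Y\|_q^2\le a^2-(q-1)b^2/8$.

We now pass from $Y$ to $X'$. Write $V$ as the first $D'$ columns of a Haar
unitary $U$, and let $X''$ be the compression of $X$ by the other $D-D'$ columns.
Then
\[
 \|Y\|_q^q=\tfrac{D'}{D}\|X'\|_q^q+\bigl(1-\tfrac{D'}{D}\bigr)\|X''\|_q^q .
\]
For a Hermitian $B$ and an isometry $Q$, Jensen's inequality in an eigenbasis of
$Q^*BQ$ gives $\tr|Q^*BQ|^q\le\tr(Q^*|B|^qQ)$. Hence compression by a Haar
isometry does not increase $\|\cdot\|_q^q$ on average. As $D-D'\ge D'$, the matrix
$X'$ has the law of such a compression of $X''$. It follows that
$\E\|X'\|_q^q\le\E\|X''\|_q^q$, and thus $\E\|X'\|_q^q\le\E\|Y\|_q^q$. Since
$1\le q\le2$, we obtain
\begin{equation}\label{eq:drift}
 \E\|X'\|_q\le\bigl(\E\|Y\|_q^2\bigr)^{1/2}\le a-\frac{(q-1)b^2}{16a}.
\end{equation}

\smallskip\noindent\textbf{Fluctuation.}
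The compression of $\overline X$ does not depend on $V$. Replacing $V$ by another
isometry $V_1$ therefore changes $X'$, in the norm $\|\cdot\|_q$, by at most
\[
 (D/D')^{1/q}\cdot2\|V-V_1\|_{\op}\,b\le8b\,\|V-V_1\|_F .
\]
The first factor accounts for the normalization. So
$F=\alpha\|X'\|_q+\theta\tau(X')$ is an $8b(\alpha+|\theta|)$-Lipschitz function of
$U$. By Theorem~\ref{thm:haar}, inequality~\eqref{eq:drift} and $D\ge2m$, the
expectation in the statement is at most
\[
 \exp\Bigl(b^2\Bigl[\frac{32C_0(\alpha+|\theta|)^2}{m}
 -\frac{\alpha(q-1)}{16a}\Bigr]\Bigr).
\]
The bracket is nonpositive by the hypothesis and~\eqref{eq:kappa}.
\end{proof}

\begin{theorem}[Unbiasedness, Hypercontractivity and Concentration]\label{thm:main}
Consider any schedule of width $m$, on registers of any dimensions. Let
$A\ne0$ be Hermitian and let $1<q\le2$. Then:
\begin{itemize}
\item[(a)] $\E\,T(A)=\tr A$.
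\item[(b)] $\E\|W^*AW\|_q^k\le\|A\|_q^k$ for every $0<k\le\kappa$.
\item[(c)] $\Pr\bigl[|T(A)-\tr A|\ge\eps n\|A\|_q\bigr]\le2e^{-\kappa\eps^2/18}$
for every $0<\eps\le1$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} via Composition}

\begin{proof}
Consider a step with $2^jm\le D<2^{j+1}m$. We factor its isometry into
independent Haar isometries through the dimensions $D,2^{j-1}m,\dots,2m,m$. Each
factor is a layer as in Lemma~\ref{lem:layer}. Let $X_0=A,X_1,\dots,X_\ell=W^*AW$ be
the matrices after the successive layers of the whole schedule. Put
$a_t=\|X_t\|_q$ and $\tau_t=\tau(X_t)$. The sequence $\tau_t$ is a martingale, which
proves~(a).

\smallskip\noindent\textbf{Moments.}
Condition on the first $t$ layers. If $a_t=0$, then $a_{t+1}=0$. Otherwise apply
Lemma~\ref{lem:layer} with $\alpha=k/a_t$ and $\theta=0$. Its hypothesis reads
$k\le\kappa$. Since $x^k\le e^{k(x-1)}$ for $x\ge0$, the conditional expectation of
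$(a_{t+1}/a_t)^k$ is at most one. Iterating proves~(b).

\smallskip\noindent\textbf{Tails.}
Scale $A$ so that $a_0=1$. Let $\alpha=\kappa\eps^2/18$ and $\theta=2\alpha/\eps$, and
define
\[
 S_t=e^{\alpha(a_t-1)}\cosh\bigl(\theta(\tau_t-\tau_0)\bigr).
\]
Let $\nu$ be the first $t$ with $a_t>2$, and let $\nu=\ell$ if there is none. For
$t<\nu$ we have $a_t(\alpha+\theta)^2\le18\alpha^2/\eps^2=\kappa\alpha$. Applying
Lemma~\ref{lem:layer} with $\theta$ and with $-\theta$ shows that $S_{\min(t,\nu)}$ is
a supermartingale. Hence $\E S_\nu\le1$.

Suppose that $|\tau_\ell-\tau_0|\ge\eps$. If $a_\nu>2$, then $S_\nu\ge e^\alpha$.
Otherwise $\nu=\ell$ and $S_\nu\ge e^{-\alpha}e^{\theta\eps}/2=e^\alpha/2$. Markov's
inequality now proves~(c).
\end{proof}

\subsection{Variance and Concentration for PSD Matrices}

\begin{theorem}[Order-Free Variance and Concentration]\label{thm:psd}
Let $A\ne0$ be PSD with $\Lambda(A)\le\Lambda$. For every schedule of width
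$m\ge C$,
\[
 \Var T(A)\le\bigl(e^{C\Lambda/m}-1\bigr)(\tr A)^2,\qquad
 \Pr\bigl[|T(A)-\tr A|\ge\eps\tr A\bigr]
 \le2\exp\Bigl(-\frac{c\,\eps^2m}{1+\Lambda}\Bigr).
\]
In particular, width $O((1+\Lambda)\eps^{-2}\log(1/\delta))$ gives an
$(\eps,\delta)$-approximation.
\end{theorem}

\begin{proof}
We have $\|A\|_1=\tau(A)$ and $\|A\|_2\le e^{\Lambda/2}\tau(A)$. H\"older's inequality
gives
\begin{equation}\label{eq:holder}
 \|A\|_q\le\|A\|_1^{2/q-1}\|A\|_2^{2-2/q}\le e^{(q-1)\Lambda}\,\tau(A).
\end{equation}
For the variance, choose $q=1+2/(c_0m)$, so that $\kappa=2$. By
Theorem~\ref{thm:main}(b),
\[
 \E\,T(A)^2\le n^2\|A\|_q^2\le e^{4\Lambda/(c_0m)}(\tr A)^2 .
\]
For the tail, choose $q=1+1/(1+\Lambda)$. Then $n\|A\|_q\le e\tr A$, and we apply
Theorem~\ref{thm:main}(c) with $\eps/e$ in place of $\eps$.
\end{proof}

\begin{corollary}[A Single Query Vector]\label{cor:single}
Let $m\ge C$ and $z=Wg$, where $g$ is an independent uniform unit vector in
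$\C^{n'}$. Then $\E\,nzz^*=I$, and the following hold.
\begin{itemize}
\item[(a)] For PSD $A\ne0$, \ $\E(nz^*Az)^2\le2e^{C\Lambda(A)/m}(\tr A)^2$.
\item[(b)] For Hermitian $A$ with $\|A\|_{\op}\le1$, \
$\Pr[|z^*Az-\tau(A)|\ge\eps]\le4e^{-c\eps^2m}$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $B=W^*AW$. Given $W$, the mean of $g^*Bg$ is $\tau(B)$, so
Theorem~\ref{thm:main}(a) gives $\E\,nzz^*=I$. For PSD $B$,
\[
 \E_g(g^*Bg)^2=\frac{(\tr B)^2+\|B\|_F^2}{n'(n'+1)}\le2\tau(B)^2,
\]and (a) follows from Theorem~\ref{thm:psd}. For (b), Theorem~\ref{thm:main}(c) with
$q=2$ controls $\tau(B)-\tau(A)$. The function $g\mapsto g^*Bg$ is $2$-Lipschitz, and
$g$ is a column of a Haar unitary of size $n'\ge m$. Hence Theorem~\ref{thm:haar}
controls $g^*Bg-\tau(B)$.
\end{proof}

By (a), a median of means of $O(\eps^{-2}\log(1/\delta))$ independent queries of
width $O(1+\Lambda)$ is an $(\eps,\delta)$-approximation.

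\begin{remark}[Bounds on the Deficit]\label{rem:examples}
Since $\|A\|_F^2\le\lambda_{\max}\tr A$, we have
$\Lambda(A)\le\ln(\lambda_{\max}/\tau(A))\le\ln(\lambda_{\max}/\lambda_{\min})$.
Next let $H=\sum_{i<p}h_i$, where $h_i$ is Hermitian and traceless, acts on
factors $i$ and $i+1$, and has $\|h_i\|_{\op}\le1$. Split $H$ into its odd and even
terms. The Golden--Thompson, Cauchy--Schwarz and Hoeffding inequalities give
$\tau(e^{sH})\le\prod_i\tau(e^{2sh_i})^{1/2}\le e^{s^2p}$. Also
$\tau(e^{-\beta H})\ge1$. Hence $\Lambda(e^{-\beta H})\le4\beta^2p$.
\end{remark}

\section{Trace Estimator using a Short Seed}

We now derandomize the sequential schedule. Lemma~\ref{lem:transfer} writes the
estimator as a product of small independent matrices whose partial products have
bounded moments. Lemma~\ref{lem:prg} gives a generator for any such product.
Together they yield the following theorem.

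\begin{theorem}[Randomness Complexity]\label{thm:seed}
Let $d$ and $m$ be powers of two, let $r\ge1$ and $1<q\le2$, and suppose that
\[
 m\ge\frac{C}{q-1}\Bigl(\eps^{-2}\log\frac1\delta+\log p\Bigr).
\]
Isometries for the sequential schedule can be computed from
\[
 O\bigl(\log^4(p/\delta)\,\log(rdm)\bigr)
\]
random bits, in time $\operatorname{poly}(p,d,m,\log r)$, with the following
guarantee. For every Hermitian $A\ne0$ with $r(A)\le r$, the resulting estimator
$\widetilde T$ satisfies
\[
 \Pr\bigl[|\widetilde T(A)-\tr A|\ge\eps n\|A\|_q\bigr]\le\delta .
\]
In particular, width $O\bigl((1+\Lambda)(\eps^{-2}\log(1/\delta)+\log p)\bigr)$ gives
an $(\eps,\delta)$-approximation for every PSD matrix with $\Lambda(A)\le\Lambda$ and
$r(A)\le r$.
\end{theorem}

Let the schedule have $N\le p$ steps, with isometries $V_1,\dots,V_N$. Put
$K=rdm^2$. Every step has input dimension $D\le2md\le K$. For matrices $M_t$ and an
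interval $\mathcal I=(t,t']$, write $M_{\mathcal I}=M_{t'}\cdots M_{t+1}$.

\begin{lemma}[Transfer Matrices with Bounded Moments]\label{lem:transfer}
Let $A$ be Hermitian with $\|A\|_q=1$ and $r(A)\le r$. There are real $K\times K$
matrices $M_t=M_t(V_t)$ and fixed unit vectors $u,v$ such that:
\begin{itemize}
\item[(a)] $\tau(W^*AW)=u^\top M_N\cdots M_1v$ for every choice of the isometries.
\item[(b)] Each entry of $M_t$ is a linear function of $V_t\otimes\overline{V_t}$
whose coefficient vector has Euclidean norm at most $K$.
\item[(c)] For independent Haar isometries, $\E\|M_{\mathcal I}\|_F^k\le K^{2k}$ for
every interval $\mathcal I$ and every $1\le k\le\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
The Hermitian matrices on a tensor product form the real tensor product of the
spaces of Hermitian matrices on the factors. Cut the factors after those
absorbed by the first $t$ steps. Let $\mathcal L_t$ be the real space of Hermitian
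matrices obtained by applying a real linear functional to the right part of $A$.
Then $\dim\mathcal L_t\le r$, $\mathcal L_0=\R$ and $\mathcal L_N=\R A$.

By Auerbach's lemma, $\mathcal L_t$ has a basis $(L_{t,i})_i$ with $\|L_{t,i}\|_q=1$
whose coordinate functionals $\varphi_{t,i}$ have norm one. We take $L_{0,1}=1$ and
$L_{N,1}=A$. By the Hahn--Banach theorem, $\varphi_{t,i}=\tau(Y_{t,i}\,\cdot)$ for a
Hermitian $Y_{t,i}$ with $\|Y_{t,i}\|_{q'}=1$, where $1/q+1/q'=1$.

Let $\mathcal I=(t,t']$. Every element of $\mathcal L_{t'}$ has its left factors at cut
$t$ in $\mathcal L_t$. So there is a unique expansion
\[
 L_{t',j}=\sum_iL_{t,i}\otimes B^{\mathcal I}_{ij},\qquad
 B^{\mathcal I}_{ij}=(\varphi_{t,i}\otimes\mathrm{id})(L_{t',j}).
\]
If $\|Z\|_{q'}=1$, then $|\tau(ZB^{\mathcal I}_{ij})|=|\tau((Y_{t,i}\otimes Z)L_{t',j})|\le1$.
Hence $\|B^{\mathcal I}_{ij}\|_q\le1$. Uniqueness gives
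\begin{equation}\label{eq:concat}
 B^{(t,t'']}_{il}=\sum_jB^{(t,t']}_{ij}\otimes B^{(t',t'']}_{jl}.
\end{equation}

The state after step $t$ is a tuple $(O_i)$ of Hermitian $m\times m$ matrices,
indexed by the basis of $\mathcal L_t$. For $t=0$ it is a real scalar. We give the
states the Euclidean norm $(\sum_i\|O_i\|_2^2)^{1/2}$, choose an orthonormal basis
in each component, and pad with zeros to dimension $K$. Define
\[
 M_t:(O_i)_i\longmapsto
 \Bigl(\sum_iV_t^*\bigl(O_i\otimes B^{(t-1,t]}_{ij}\bigr)V_t\Bigr)_j .
\]
Let $W_{\mathcal I}$ be the isometry formed by the steps in $\mathcal I$.
By~\eqref{eq:concat} and induction,
\begin{equation}\label{eq:segment}
 M_{\mathcal I}:(O_i)_i\longmapsto
 \Bigl(\sum_iW_{\mathcal I}^*\bigl(O_i\otimes B^{\mathcal I}_{ij}\bigr)W_{\mathcal I}\Bigr)_j .
\end{equation}
This proves (a), with $v$ the scalar $1$ and $u$ the identity matrix.

An entry of $M_t$ has the form $\tau(O'V_t^*(O\otimes B)V_t)$, with
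$\|O\|_2=\|O'\|_2=1$ and $\|B\|_q\le1$. Its coefficient vector has norm
$\|O'\|_F\|O\otimes B\|_F/m\le\sqrt m\,D/m\le K$. This proves~(b).

By~\eqref{eq:segment}, $\|M_{\mathcal I}\|_F$ is bounded by a sum of at most $Kr$ terms
of the form
\[
 \|W_{\mathcal I}^*(O\otimes B^{\mathcal I}_{ij})W_{\mathcal I}\|_2
 \le\sqrt m\,\|W_{\mathcal I}^*(O\otimes B^{\mathcal I}_{ij})W_{\mathcal I}\|_q ,
 \qquad\|O\otimes B^{\mathcal I}_{ij}\|_q\le1 .
\]
The steps in $\mathcal I$ themselves form a schedule of width $m$. So
Theorem~\ref{thm:main}(b) and Minkowski's inequality give
$(\E\|M_{\mathcal I}\|_F^k)^{1/k}\le Kr\sqrt m\le K^2$, which is~(c).
\end{proof}

A single seed can make a partial product exponentially large, and a short
generator has too few seeds to average this away. We therefore discard the seeds
on which a partial product is large. The discarded contribution to one moment
is bounded by a higher moment. The point of the next proof is that only two
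moments are lost at each level of the recursion.

\begin{lemma}[Generator for Products with Bounded Moments]\label{lem:prg}
Let $N=2^J$ with $J\ge1$, let $k\ge2$ be even, and let $K\ge2$ and $0<\eta<1$. Put
\[
 k_*=k+2J+2,\qquad \beta=K^{2k_*},\qquad R=(10\beta^2)^{J+1}/\eta .
\]
Given $w=O(\log R)$, one can compute $\sigma_1,\dots,\sigma_N\in\{0,1\}^w$ from
$O(Jk_*\log R)$ random bits, in time $\operatorname{poly}(N,\log R)$, so that the
following holds.

Let $M_1,\dots,M_N$ be independent random real $K\times K$ matrices with
$\E\|M_{\mathcal I}\|_F^{k_*}\le\beta$ for every dyadic interval $\mathcal I$. Let
$\widetilde M_t:\{0,1\}^w\to\R^{K\times K}$ satisfy, for a uniform argument,
\begin{equation}\label{eq:leaf}
 \|\E\widetilde M_t^{\otimes s}-\E M_t^{\otimes s}\|_F\le1/R\qquad(0\le s\le k_*).
\end{equation}
Put $M=M_N\cdots M_1$ and
$\widetilde M=\widetilde M_N(\sigma_N)\cdots\widetilde M_1(\sigma_1)$. Then there is a
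$\{0,1\}$-valued function $G$ of the seed such that
\[
 \bigl\|\E[G\,\widetilde M^{\otimes s}]-\E M^{\otimes s}\bigr\|_F\le\eta
 \qquad(0\le s\le k).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_0(x)=x$ for $x\in\{0,1\}^w$, and define
\[
 \mathcal G_{j+1}(x,y)=\bigl(\mathcal G_j(x),\;\mathcal G_j(x\oplus y)\bigr).
\]
Here $x$ is a seed for $\mathcal G_j$. The string $y$ comes from
Theorem~\ref{thm:bias} with bias $\lambda=R^{-2k_*-1}$, and it is specified by its own
short seed. Each level adds $O(k_*\log R)$ bits. We output $\mathcal G_J$.

For a dyadic interval $\mathcal I$ of length $2^j$, let $\widetilde M_{\mathcal I}$ be
the product over $\mathcal I$, with arguments drawn from $\mathcal G_j$. Let
$H_{\mathcal I}$ indicate that the products over all proper dyadic subintervals have
Frobenius norm at most $R$. Let
\[
 G_{\mathcal I}=H_{\mathcal I}\,\mathbf 1[\|\widetilde M_{\mathcal I}\|_F\le R],\qquad
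 e_j=(10\beta^2)^j/R .
\]
Note that $e_j+2\beta/R\le e_{j+1}\le\eta$ for $j\le J$. We prove by induction that
\begin{align}
 \|\E[H_{\mathcal I}\widetilde M_{\mathcal I}^{\otimes s}]-\E M_{\mathcal I}^{\otimes s}\|_F
 &\le e_j&&(0\le s\le k_*-2j),\label{eq:H}\\
 \|\E[G_{\mathcal I}\widetilde M_{\mathcal I}^{\otimes s}]-\E M_{\mathcal I}^{\otimes s}\|_F
 &\le e_j+2\beta/R&&(0\le s\le k_*-2j-2).\label{eq:G}
\end{align}
For $j=0$, \eqref{eq:H} is the assumption~\eqref{eq:leaf}. For $j=J$, \eqref{eq:G}
proves the lemma.

\smallskip\noindent\textbf{Truncation: \eqref{eq:H} implies \eqref{eq:G}.}
The number $h=k_*-2j$ is even. For a real $K\times K$ matrix $X$, the quantity
$\|X\|_F^h$ is a linear function of $X^{\otimes h}$ whose coefficient vector has norm
$K^{h/2}$. Hence \eqref{eq:H} gives
\[
 \E\bigl[H_{\mathcal I}\|\widetilde M_{\mathcal I}\|_F^h\bigr]\le\beta+K^{h/2}e_j\le2\beta .
\]
For $s\le h-2$ it follows that
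\[
 \bigl\|\E[(H_{\mathcal I}-G_{\mathcal I})\widetilde M_{\mathcal I}^{\otimes s}]\bigr\|_F
 \le R^{s-h}\,\E\bigl[H_{\mathcal I}\|\widetilde M_{\mathcal I}\|_F^h\bigr]\le2\beta/R .
\]

\smallskip\noindent\textbf{Composition: \eqref{eq:G} implies \eqref{eq:H} at the next level.}
Let $\mathcal I$ have left half $\mathcal I'$ and right half $\mathcal I''$, each of length
$2^j$, and let $s\le k_*-2j-2$. Put
$f=G_{\mathcal I'}\widetilde M_{\mathcal I'}^{\otimes s}$ and
$g=G_{\mathcal I''}\widetilde M_{\mathcal I''}^{\otimes s}$. Both are functions of a seed for
$\mathcal G_j$, with Frobenius norm at most $R^s$. We have
$H_{\mathcal I}\widetilde M_{\mathcal I}^{\otimes s}=g(x\oplus y)f(x)$. By Fourier expansion,
Cauchy--Schwarz and Parseval's identity,
\[
 \bigl\|\E[g(x\oplus y)f(x)]-\E g\;\E f\bigr\|_F
 \le\lambda\sum_{\xi\ne0}\|\hat g(\xi)\|_F\|\hat f(\xi)\|_F
 \le\lambda R^{2s}\le1/R .
\]
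By independence,
$\E M_{\mathcal I}^{\otimes s}=\E M_{\mathcal I''}^{\otimes s}\;\E M_{\mathcal I'}^{\otimes s}$.
Each factor has norm at most $\beta$. By~\eqref{eq:G}, the two factors are within
$e_j+2\beta/R\le1$ of $\E g$ and $\E f$. The total error is therefore at most
\[
 3\beta(e_j+2\beta/R)+1/R\le10\beta^2e_j=e_{j+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seed}}

\begin{proof}
Let $k$ be the least even integer with $2^{-k}\le\delta/2$. Let
$\eta=(\delta/4)(\eps/2)^k$ and $J=\lceil\log_2p\rceil$, and define $k_*$ and $R$ as in
Lemma~\ref{lem:prg}. By taking the constant in the assumption on $m$ large, we
have $\kappa\ge k_*$ and $\kappa\ge C_1k/\eps^2$, where $C_1$ is any prescribed
constant.

\smallskip\noindent\textbf{Construction.}
For each step we take the first $m$ columns of the design in
Theorem~\ref{thm:design}, of order $k_*$ and error $\gamma=R^{-2}$. One sample needs
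$w=O(\log R)$ bits, and these bits are supplied by Lemma~\ref{lem:prg}. The
construction does not depend on $A$. Both $J$ and $k_*$ are $O(\log(p/\delta))$, and
$K\ge m\ge\eps^{-2}$. Therefore
\[
 \log R=O\bigl(\log^2(p/\delta)\log K\bigr),\qquad
 Jk_*\log R=O\bigl(\log^4(p/\delta)\log(rdm)\bigr).
\]

\smallskip\noindent\textbf{Hypotheses of Lemma~\ref{lem:prg}.}
Scale $A$ so that $\|A\|_q=1$. Take the matrices of Lemma~\ref{lem:transfer}, and
append identity matrices until there are $2^J$ of them. The moment hypothesis
follows from Lemma~\ref{lem:transfer}(c). Let $\widetilde M_t$ be $M_t$ evaluated on the
design. The moment matrices of order $s$ in Theorem~\ref{thm:design} have dimension
at most $K^{2s}$, so they differ by at most $K^s\gamma$ in Frobenius norm. By
Lemma~\ref{lem:transfer}(b), each of the $K^{2s}$ entries of
$\E\widetilde M_t^{\otimes s}-\E M_t^{\otimes s}$ is at most $K^{2s}\gamma$ in absolute
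value. The Frobenius norm is thus at most $K^{3s}\gamma\le1/R$, which
is~\eqref{eq:leaf}.

\smallskip\noindent\textbf{Error under Haar isometries.}
Let $\Delta=u^\top Mv-\tau(A)$. Theorem~\ref{thm:main} gives $\E\Delta^{2k}\le2^{2k}$,
and $\Pr[|\Delta|\ge x]\le2e^{-\kappa x^2/18}$ for $0<x\le1$. Hence
\begin{align*}
 \E\Delta^k&\le\int_0^1 2kx^{k-1}e^{-\kappa x^2/18}\,dx
 +\bigl(\E\Delta^{2k}\cdot\Pr[|\Delta|\ge1]\bigr)^{1/2}\\
 &\le2\Bigl(\frac{9k}{\kappa}\Bigr)^{k/2}+2^{k+1}e^{-\kappa/36}
 \le(\eps/2)^k ,
\end{align*}
provided that $C_1$ is large enough.

\smallskip\noindent\textbf{Error under the generator.}
Let $\widetilde\Delta=u^\top\widetilde Mv-\tau(A)=(\widetilde T(A)-\tr A)/n$. We expand the
$k$th power and use $|\tau(A)|\le1$. Lemma~\ref{lem:prg} then gives
$\E[G\widetilde\Delta^k]\le\E\Delta^k+2^k\eta$. Its case $s=0$ gives $\Pr[G=0]\le\eta$.
Thus
\[
 \Pr\bigl[|\widetilde\Delta|\ge\eps\bigr]
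 \le\eta+\eps^{-k}\bigl((\eps/2)^k+2^k\eta\bigr)\le\delta .
\]
For PSD matrices, take $q=1+1/(1+\Lambda)$, replace $\eps$ by $\eps/e$, and
use~\eqref{eq:holder}.
\end{proof}

\begin{remark}
Taking $r=d^p$ covers all matrices, with $O(\log^4(p/\delta)\log n)$ bits. The
guarantee also tolerates matrices that only approximately have low operator
rank. Indeed, for every seed, $\widetilde T$ is linear, is monotone in the PSD order,
and satisfies $\widetilde T(I)=n$. So a perturbation $E$ with
$-\eps(A+\tau(A)I)\preceq E\preceq\eps(A+\tau(A)I)$ adds only $O(\eps)$ to the relative
error. Unlike $T$, the estimator $\widetilde T$ need not be unbiased.
\end{remark}

\section{Lower Bounds on Width and Randomness}

We now show that neither parameter can be dropped. The statements concern
estimators of the form $\tr(\Pi A\Pi^*)$, where $\Pi$ does not depend on $A$.

\begin{theorem}[Necessity of $\Lambda$ and $\log r$]\label{thm:lower}
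Let $\Pi$ be a random $M\times d^p$ matrix whose rows have tensor train rank at most
$\chi$.
\begin{itemize}
\item[(a)] Suppose that $\E\,\Pi^*\Pi=I$ and $0\le\Lambda\le p\ln d$. There is a PSD
matrix $A$ with $\tr A=1$, $\Lambda(A)\le\Lambda$ and $r(A)\le2d\chi$ such that
\[
 \E\bigl(\tr(\Pi A\Pi^*)\bigr)^2\ge
 \frac1M\Bigl(1+\frac1{2\chi+1}\Bigr)^{\lfloor\Lambda/\ln(2d\chi)\rfloor}.
\]
\item[(b)] Suppose that $r\le d^p$ and that $\Pi$ is generated from at most
$\log_2(r/(2dM\chi))$ bits. There is a nonzero PSD matrix $A$ with $r(A)\le r$ and
$\Lambda(A)\le\ln2$ such that $\Pi A\Pi^*=0$ for every seed.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $D$ be the least power of $d$ with $D\ge2\chi$, so that $D<2d\chi$. Let
$h=\lfloor\Lambda/\ln(2d\chi)\rfloor$. Group the initial factors into $h$ blocks of
dimension $D$, and let $x$ be a tensor product of independent uniform unit vectors
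on these blocks. Let $A$ be $xx^*\otimes I$, scaled to have trace one. Then
$\Lambda(A)=h\ln D\le\Lambda$ and $r(A)\le D$.

The estimate equals $x^*Qx$, where $Q=(\mathrm{id}\otimes\tau)(\Pi^*\Pi)$ and
$\E\tr Q=D^h$. For $S\subseteq\{1,\dots,h\}$, let $Q_S$ be the partial trace of $Q$ over
the blocks outside $S$. The fourth moment formula for the complex sphere gives
\[
 \E_x(x^*Qx)^2=(D(D+1))^{-h}\sum_S\tr(Q_S^2).
\]
Let $\partial S$ be the set of $i\le h$ such that exactly one of $i$ and $i+1$ lies in
$S$. Cutting $|\partial S|$ bonds separates the blocks in $S$ from all other factors.
So $Q_S$ has rank at most $M\chi^{|\partial S|}$, and
$\tr(Q_S^2)\ge(\tr Q)^2/(M\chi^{|\partial S|})$. The map $S\mapsto\partial S$ is a
bijection, which gives $\sum_S\chi^{-|\partial S|}=(1+1/\chi)^h$. Since
$\E(\tr Q)^2\ge D^{2h}$, we get
\[
 \E(x^*Qx)^2\ge\frac1M\Bigl(\frac{1+1/\chi}{1+1/D}\Bigr)^h
 \ge\frac1M\Bigl(1+\frac1{2\chi+1}\Bigr)^h .
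\]
Some fixed $x$ attains this average.

(b) Let $h=\lfloor\log_dr\rfloor$. Take the left factors, at the cut after factor $h$,
of all columns of $\Pi^*$ over all seeds. They span a space of dimension at most
$r/(2d)\le d^h/2$. Let $P$ be the projector onto it, and put $A=(I-P)\otimes I$. Then
$A\Pi^*=0$ for every seed, and $\Lambda(A)\le\ln2$. The rank of $A$ across a cut $i<h$ is
at most $\min(d^{2i},d^{2(h-i)})\le d^h\le r$. Across the other cuts it is one.
\end{proof}

By (a), bounded relative variance on all matrices of deficit $\Lambda$ requires
$\chi\log(2d\chi)\log(2M)=\Omega(\Lambda)$. Corollary~\ref{cor:single} achieves it with
$\chi=O(1+\Lambda)$ and $M=1$. By (b), the seed length in Theorem~\ref{thm:seed} is
optimal up to the factor $\log^4(p/\delta)$ once $r\ge(2dm)^4$.

\section{Conclusion}

We have shown that the width of a tensor-structured trace estimator is governed
by the entropy deficit of the matrix, and that its seed length is governed by the
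logarithm of the operator rank. The order $p$ is absent from the accuracy bounds
for Haar isometries, and it enters the derandomized estimator only through
$\log p$.

Several questions remain. The factor $\log^4(p/\delta)$ is unlikely to be optimal.
Our isometries are dense, so applying the sequential sketch to a Kronecker
product takes $O(pdm^2)$ operations. Structured isometries that satisfy
Lemma~\ref{lem:layer} could reduce this to nearly $pdm$. Finally, a few very large
eigenvalues can make $\Lambda(A)$ large, and deflation methods are designed to
remove such eigenvalues. It would be interesting to know when deflation can itself
be carried out at a width that does not depend on $p$.

\end{document}
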